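# THE OPTIMAL RATE EXPONENT OF UPPER CONFIDENCE BOUNDS FOR ENTROPY THAT ARE VALID WITHOUT SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct an upper confidence bound for the entropy of a density on $\mathbb R^d$. Its level is guaranteed, at each sample size, for all densities obeying a given bound on a logarithmic moment. On classes with local smoothness $s$, tail index $\tau$ and possibly unbounded support, it exceeds the entropy by at most $n^{-\beta}$, up to logarithms, where $\beta=\min\{1/2,\ 3s/(2s+d),\ \tau\}$. No bound with the same guarantee has a larger exponent when the classes have sufficiently large radii. The construction uses neither $s$ nor $\tau$, and it is asymptotically efficient if $s>d/4$ and $\tau>1/2$.

AMS 2020 Subject Classification: 62G15, 62G05, 62G20

Key words: entropy, one-sided inference, $\sqrt n$-consistency, minimax rates, unbounded support

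## 1. Introduction

Suppose that $X_1,\dots,X_n$ are drawn independently from an unknown density $f$ on $\mathbb R^d$, and that a confidence statement is wanted for the entropy
$$H(f)=-\int f\ln f. \tag{1.1}$$
The available results are of two kinds, according to whether the statement may rely on smoothness of $f$.

1) *Smoothness is assumed.* The benchmark is the average of the unobservable values $-\ln f(X_i)$. Its normalized variance $\sigma^2(f)=\operatorname{Var}\ln f(X_1)$ cannot be improved asymptotically (Levit (1978)). For densities on a cube that have $s$ derivatives and are bounded away from zero, this benchmark is attained if $s>d/4$. For smaller $s$ the optimal rate is $n^{-4s/(4s+d)}$. See Birgé and Massart (1995), Laurent (1996), Kerkyacharian and Picard (1996) and Robins et al. (2008). Han et al. (2020) found slower rates when the density may vanish.

For unbounded support, Tsybakov and van der Meulen (1992) proved $\sqrt n$-consistency on the line for essentially exponential tails. They left open the asymptotic constant and the multivariate case. Delattre and Fournier (2017) obtained asymptotically normal estimators in every dimension. Berrett, Samworth and Yuan (2019) obtained efficient ones, using more than $d/2$ derivatives and more than $d$ moments. The resulting intervals are justified only under the smoothness assumptions, which data cannot confirm.

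2) *Smoothness is not assumed.* Invisible oscillations of $f$ can now lower the entropy by any amount, so only upper bounds are possible. This is an instance of the one-sided inference of Donoho (1988). DeStefano and Learned-Miller (2005) gave such a bound on an interval.

In general dimension the standard method fits a density $q$ to part of the sample and averages $-\ln q$ over the rest (see McAllester and Stratos (2020), and Wasserman, Ramdas and Balakrishnan (2020) for the related tests). The mean of this average is at least $H(f)$ for every $f$. It overshoots by the Kullback–Leibler error of $q$, which in the worst case is at least of order $n^{-2s/(2s+d)}$ (Yang and Barron (1999)). This method therefore cannot reach the rate $n^{-1/2}$ when $s<d/2$.

We ask how accurate a bound of the second kind can be when $f$ happens to be smooth. To our knowledge the answer has not been known in any dimension.

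Our approach is to certify, and then subtract, the error of the fitted density. For $f\ge0$, $q>0$ and real $v$,
$$f\ln\frac fq-f+q\ \ge\ \frac{3(f-q)^2}{2(f+2q)}\ \ge\ f\Big(v-\frac{v^2}6\Big)-q\Big(v+\frac{v^2}3\Big). \tag{1.2}$$
The first inequality is familiar from the proof of Pinsker's inequality (Kemperman (1969)), and the two polynomials occur in Delyon (2009). Unlike the usual variational bound for the divergence (Nguyen, Wainwright and Jordan (2010)), the right side is quadratic in $v$. We can thus replace $v^2$ by a product of independent estimates, in the spirit of Bickel and Ritov (1988). The main point of the proof is that whenever roughness of $f$ inflates the variance of the resulting statistic, it also creates enough slack in (1.2) to absorb the fluctuations.

We now define the estimator. For $n$ large put
$$m=\lceil n/\ln n\rceil,\quad N=n-m,\quad J=\lceil\ln^2n\rceil,\quad p=\frac{\ln^5n}{n},\quad t=\ln\ln n,\quad \Lambda=2^{d+2}.$$
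Let $\hat P$ be the empirical measure of the first $m$ observations, $P_N$ that of the others, and $P$ the law of $X_1$. We write $Ph=\int h\,dP$.

A dyadic cube is a set $2^j(z+[0,1)^d)$ with $j\in\mathbb Z$, $z\in\mathbb Z^d$. For a cube $Q$ with volume $|Q|$, let $\Pi_Q$ be the orthogonal projection in $L^2(Q)$ onto the polynomials of degree at most $\lfloor d/4\rfloor$. Its kernel $K_Q$, extended by zero outside $Q\times Q$, satisfies $|K_Q|\le C(d)/|Q|$. Let $\mathcal D$ consist of the dyadic cubes in $[-2^J,2^J)^d$ with side at least $2^{-J}$.

*The pilot.* For $x\in Q\in\mathcal D$, form the interval with centre and half-length
$$\hat f_Q(x)=\int K_Q(x,y)\hat P(dy),\qquad e_Q=\frac{\sqrt{p\max(\hat P(Q),p)}}{|Q|}.$$
Intersect these intervals over the cubes containing $x$, starting from the smallest, for as long as the intersection is nonempty. Let $\hat f(x)$ be the midpoint of the result. This is the rule of Goldenshluger and Nemirovski (1997).

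Starting from the largest cubes in $\mathcal D$, split a cube $Q$ into its $2^d$ children whenever $\hat P(Q)>p$ and its side exceeds $2^{-J}$. The final cubes are called leaves. A leaf $B$ is *active* if $\hat P(B)$ and all values $|B|\hat f(x)$, $x\in B$, lie in $[p/\Lambda,\Lambda p]$. Set $q=\hat f$ on active leaves, $q=p/|B|$ on any other leaf $B$, and $q(x)=(1+|x|)^{-d-1}$ outside $[-2^J,2^J)^d$. The integral of $q$ need not be one.

*The local corrections.* Let $M\le n$ be one of $1,2^d,4^d,\dots$, and put $k=M/p$. Cut each active leaf into $M$ equal cubes, called cells. From the last $N$ observations form $2J+1$ triples of blocks, all blocks being disjoint and of size $b=\lfloor N/(6J+3)\rfloor$. For a triple with empirical measures $P^{(1)},P^{(2)},P^{(3)}$, define on each cell $I$
$$v_i(x)=\frac1{q(x)}\int K_I(x,y)P^{(i)}(dy)-1,\qquad i=1,2,$$
and put $v_i=0$ outside the cells. For each cube $Q$ that was split, let
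$$T(Q,M)=\int_Q\Big(\frac{v_1+v_2}2-\frac{v_1v_2}6\Big)dP^{(3)}-\int_Q\Big(\frac{v_1+v_2}2+\frac{v_1v_2}3\Big)q. \tag{1.3}$$
Let $\tilde T(Q,M)$ be the median of (1.3) over the triples, and put
$$\varepsilon=\frac{\sqrt k}{b}+\frac{k}{b^{3/2}},\qquad \delta(Q,M)=\varepsilon\,\hat P(Q)^{1/2}+\varepsilon^2+\hat P(Q)^{1/3}b^{-2/3}.$$

*The estimator.* Define
$$\hat D=\max\sum_{Q}\big[\tilde T(Q,M_Q)-t\,\delta(Q,M_Q)\big].$$
The maximum is over all families of disjoint split cubes, including the empty family, and all choices of the $M_Q$. Finally,
$$H_n=-P_N\ln q+\int q-1-\hat D,\qquad U_n(z)=H_n+\frac{z\hat\sigma}{\sqrt N}+n^{-5/9}, \tag{1.4}$$
where $\hat\sigma^2=P_N\ln^2q-(P_N\ln q)^2$.

Theorem 1 gives the validity of (1.4) without smoothness. Theorem 2 gives its accuracy on smooth classes, and Theorem 3 shows that the exponent is optimal. Under the tail conditions stated below, dispensing with smoothness in the guarantee costs nothing to first order when $s>d/4$. When $s<d/4$ it costs a power of $n$.

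## 2. The results

For $R\ge1$, let $\mathcal P(R)$ be the set of all densities satisfying

(A0) $E\ln^3(e+|X_1|)\le R$.

For these densities $H(f)$ is well defined in $[-\infty,\infty)$. Fix $\alpha\in(0,1/2)$. A statistic $U$ is called a *valid bound* if
$$P_f\{H(f)\le U\}\ge1-\alpha\quad\text{for all } f\in\mathcal P(R).$$
Some tail restriction is unavoidable, as in Bahadur and Savage (1956). Spreading mass $n^{-2}$ over a large set makes the entropy arbitrarily large and changes the law of the sample by at most $1/n$.

Write $\bar H_n=-P_N\ln f$, and let $\Phi$ be the standard normal distribution function.

**Theorem 1.** *There are constants $C_0,n_0$, depending only on $d$, such that the following holds for $n\ge n_0$.*

(i) *For every density $f$ on $\mathbb R^d$,*
$$P_f\{\bar H_n>H_n+n^{-5/9}\}\le C_0n^{-1/6}.$$

(ii) *For every $f\in\mathcal P(R)$ and $z\ge0$,*
$$P_f\{H(f)>U_n(z)\}\le1-\Phi(z)+C_0Rn^{-1/9}.$$

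Let $z_n$ make the right side in (ii) equal to $\alpha$, and put $U_n=U_n(z_n)$. For the finitely many $n$ at which this is impossible or $n<n_0$, put $U_n=+\infty$. Then $U_n$ is valid for every $n$, and $z_n\to z_\alpha=\Phi^{-1}(1-\alpha)$.

The conditions for accuracy are stronger. For $s>0$, $0<\tau<1$ and $L\ge1$, let $\mathcal F(s,\tau,L)$ consist of the densities for which there are disjoint dyadic cubes $Q_j$, with probabilities $\pi_j>0$ summing to one, such that:

(A1) The conditional density on each $Q_j$, rescaled to a density on the unit cube, is at least $1/L$ and has Hölder norm of order $s$ at most $L$.

(A2) $\sum_j\pi_j^{1-\tau}\le L$.

(A3) $E|X_1|^{1/L}+Ef(X_1)^{1/L}\le L$.

The cubes depend on $f$ and are unknown. Put
$$\beta(s,\tau)=\min\Big\{\frac12,\ \frac{3s}{2s+d},\ \tau\Big\}.$$

**Theorem 2.** *The following statements hold uniformly over $f\in\mathcal F(s,\tau,L)$ as $n\to\infty$.*

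(i) *For all $s$ and $\tau$,*
$$E(H_n-H(f))^2+E(U_n-H(f))^2=O\big(n^{-2\beta(s,\tau)}\ln^{16}n\big).$$

(ii) *If $s>d/4$ and $\tau>1/2$, then*
$$nE(H_n-\bar H_n)^2\to0,\qquad nE\Big(U_n-\bar H_n-\frac{z_\alpha\sigma(f)}{\sqrt n}\Big)^2\to0.$$
*In particular, $nE(H_n-H(f))^2-\sigma^2(f)\to0$.*

In case (ii), $U_n$ is thus asymptotically the normal-theory bound of someone who observes the values $\ln f(X_i)$. Romano and Wolf (2000) combined finite-sample validity with efficiency in this sense for the mean of a bounded variable.

**Theorem 3.** *Let $s>0$ and $0<\tau<\tau'<1$, and let $L\ge L_0(d,s,\tau)$ and $R\ge R_0(d)$ be sufficiently large. There is $c>0$ such that, for all large $n$, every valid bound $U$ satisfies*
$$\sup_{f\in\mathcal F(s,\tau,L)}P_f\big\{U-H(f)\ge cn^{-\beta(s,\tau')}\big\}\ge\frac14 .$$

Letting $\tau'\downarrow\tau$ and combining the three theorems gives our main conclusion.

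**Corollary.** *For $L$ and $R$ as in Theorem 3,*
$$\inf_{U\ \mathrm{valid}}\ \sup_{f\in\mathcal F(s,\tau,L)}E_f\,(U-H(f))_+=n^{-\beta(s,\tau)+o(1)}.$$
*The single sequence $U_n$ attains this exponent for all $s$ and $\tau$.*

For $s<d/4$ we have
$$\frac{2s}{2s+d}<\frac{3s}{2s+d}<\frac{4s}{4s+d}.$$
The new exponent therefore lies strictly between those of the two approaches in Section 1. The lower bound with this exponent already holds for densities on a cube bounded away from zero (see Section 5), where the exponent on the right is attainable if smoothness is trusted.

Conditions (A1)–(A3) hold for every $s$ and every $\tau<1$, with a suitable $L$, in the following examples:

- Gaussian densities and their finite mixtures, using cubes with side of order $(1+|x|)^{-1}$.
- Multivariate Student densities with any positive number of degrees of freedom, using sides of order $1+|x|$.
- All gamma and beta densities, using intervals that shrink geometrically towards the finite endpoints.

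If unit cubes can be used, (A2) amounts to a bound on $\int f^{1-\tau}$. The tail condition $\int fe^{-yf}\le C/y$ of Tsybakov and van der Meulen makes this integral finite for every $\tau<1$. Theorem 2(ii) requires half the smoothness used by Berrett, Samworth and Yuan (2019), although their classes are defined differently.

Theorem 1(i) also yields a test of an arbitrary family $\mathcal G$ of densities: reject when $\inf_{g\in\mathcal G}(-P_N\ln g)>H_n+n^{-5/9}$. Its size is at most $C_0n^{-1/6}$, whatever the smoothness or tails of the members of $\mathcal G$.

## 3. Proof of Theorem 1

In this section $f$ is arbitrary, $n$ is large, and the positive constants $c,C$ depend only on $d$. Put
$$\mu=\frac{f+2q}3,\qquad u=\frac{f-q}{\mu}\in[-3/2,3),\qquad \ell=\min\{\ln(f/q),3\}.$$
Products of $f$ with powers of $\ell$ are taken to be zero where $f=0$. Note that $f\le3\mu$.

**Lemma 1.** *Pointwise,*
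$$f\ell-f+q\ge\mu\Big(\frac{u^2}2+\frac{u^4}{108}\Big),\qquad f\ell^4\le C\mu u^4. \tag{3.1}$$
*Where $|u|\le1$, we also have*
$$f\ln(f/q)-f+q\le\mu(u^2/2+Cu^4). \tag{3.2}$$

*Proof.* We have $f=\mu(1+2u/3)$ and $q=\mu(1-u/3)$. Hence $f\ln(f/q)-f+q=\mu h(u)$, where $h(0)=h'(0)=0$ and
$$h''(u)=\frac1{(1+2u/3)(1-u/3)^2}=\frac1{1-\frac{u^2}3(1-\frac{2u}9)}\ge1+\frac{u^2}9 .$$
Also $h''(u)\le1+Cu^2$ for $|u|\le1$. Integration gives (3.2), and the first part of (3.1) where $f/q\le e^3$. Where $f/q>e^3$, the left side of that inequality is at least $2f$. The right side is at most $3f/2+f/4$, because $\mu u\le f$ and $0<u<3$.

For the second part of (3.1), use $|\ell|\le C|u|$ if $|u|\le1$. If $|u|>1$, use $f\ell^4\le81f+q\sup_{0<r\le1}r\ln^4r\le C\mu$. ∎

Let $\Omega_1$ be the event that, for all $Q\in\mathcal D$,
$$|\hat P(Q)-P(Q)|+|Q|\sup_Q|\hat f_Q-\Pi_Qf|\le2^{-d-3}\sqrt{p\max(P(Q),p)}. \tag{3.3}$$
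For a fixed $Q$, expand $K_Q$ in rescaled Legendre polynomials. The left side is then controlled by a fixed number of centred averages of bounded variables with variances at most $CP(Q)$. Bernstein's inequality bounds the failure probability by $Ce^{-cmp}$. Since $mp\ge\ln^4n$ and $\mathcal D$ has at most $e^{C\ln^2n}$ elements, $\Omega_1$ fails with probability at most $Ce^{-c\ln^4n}$. On $\Omega_1$, each split cube satisfies $0.9p\le P(Q)\le2\hat P(Q)$.

There are at most $1/p$ split cubes of each size. Thus, for every sample,
$$\int q\le C\ln^2n,\qquad|\ln q(x)|\le C\ln^2n+(d+1)\ln(1+|x|). \tag{3.4}$$

Condition now on the first $m$ observations, and suppose that $\Omega_1$ holds. Fix a split cube $Q$ and a value of $M$, and put
$$a_i=v_i-u,\qquad a=Ea_i,\qquad S_Q=\int_Q\mu a^2,\qquad F_Q=\int_Q\mu u^4 .$$

**Lemma 2.** *With $T=T(Q,M)$ and $\delta=\delta(Q,M)$,*
$$ET=\frac12\int_Q\mu u^2-\frac{S_Q}2,\qquad\operatorname{Var}T\le C\delta^{1/3}(\delta+S_Q+F_Q)^{5/3}.$$

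*Proof.* Write $S=S_Q$, $\pi=\hat P(Q)$ and $w=(v_1+v_2)/2-v_1v_2/6$. Let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(Q,\mu\,dx)$. Completing the square in (1.3) gives
$$T=\frac12\int_Q\mu u^2-\frac12\langle a_1,a_2\rangle+(P^{(3)}-P)(w1_Q).$$
The three blocks are independent. This gives the mean, and
$$\operatorname{Var}T\le V_1+V_2,\qquad V_1=\operatorname{Var}\langle a_1,a_2\rangle,\qquad V_2=\frac1bE\int_Qfw^2 .$$

*Estimation of the cell probabilities.* The cube $Q$ contains at most $\Lambda k\pi$ cells, and $1/\Lambda\le k|I|q\le\Lambda$ on each cell $I$. Put $r_I=1+kP(I)$ and $S_I=\int_I\mu a^2$. The range of $\Pi_I$ contains the constants, so
$$\frac{P(I)^2}{|I|}\le\int_I(\Pi_If)^2=\int_If\,\Pi_If\le\Big(P(I)\int_If\,(\Pi_If)^2\Big)^{1/2}.$$
On $I$ we have $\Pi_If=q(1+u+a)$, with $|1+u|\le4$. It follows that
$$(kP(I))^3\le\Lambda^2k\int_If(1+u+a)^2\le\Lambda^2\big(32kP(I)+6kS_I\big).$$
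Therefore $r_I^3\le C(1+kS_I)$. Summing over the cells in $Q$, we get
$$\sum r_I^3\le Ck(\pi+S),\qquad\sum r_I^4\le C\big(k\pi+(kS)^{4/3}\big). \tag{3.5}$$
Set $\eta=\delta+\delta^{1/3}S^{2/3}$. Since $k\pi\ge1$, the definition of $\delta$ gives $1/b\le\sqrt{k\pi}/b\le\delta$ and $k^{2/3}/b\le\varepsilon^{2/3}\le\delta^{1/3}$. Hence
$$\frac1b\max_Ir_I^2\le\frac1b\Big(\sum r_I^4\Big)^{1/2}\le C\eta. \tag{3.6}$$

*Estimation of $V_1$.* Let $\Sigma$ be the covariance operator of $a_1$. Then
$$V_1=2\langle\Sigma a,a\rangle+\|\Sigma\|_{HS}^2,$$
where the norm is the Hilbert–Schmidt norm. Put $\kappa(x,y)=\sum_IK_I(x,y)/q(x)$, so that $|\kappa|\le Ck$. In the order of positive operators,
$$0\le\Sigma\le b^{-1}E\big[\kappa(\cdot,X)\otimes\kappa(\cdot,X)\big],\qquad X\sim P.$$
The operator on the right is block diagonal, with one block for each cell. The trace of the block for $I$ is at most $Cb^{-1}k^2P(I)\int_I\mu\le Cr_I^2/b$. By (3.6), $\|\Sigma\|_{HS}\le C\eta$, and so
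$$V_1\le C\eta(\eta+S).$$

*Estimation of $V_2$.* Let $\rho(x)=\operatorname{Var}v_1(x)$. On a cell $I$ we have $\rho\le Ckr_I/b$ and $|a|\le Cr_I$. Outside the cells, $\rho=0$ and $|a|\le3$. Since $u$ is bounded, $|w|\le C(|u|+|a_1|+|a_2|+|a_1a_2|)$. By independence,
$$Ew^2\le C(u^2+a^2+a^4+\rho+\rho^2).$$
Using (3.5), (3.6) and $P(Q)\le2\pi$, we find
$$\begin{aligned}
b^{-1}\int_Qfu^2&\le b^{-1}(3P(Q)F_Q)^{1/2}\le C\delta^{3/2}F_Q^{1/2},\\
b^{-1}\int_Qf(a^2+a^4)&\le3b^{-1}\big(1+\sup_Qa^2\big)S\le C\eta S,\\
b^{-1}\int_Qf\rho&\le Cb^{-2}\sum r_I^2\le C\eta^2,\\
b^{-1}\int_Qf\rho^2&\le Ckb^{-3}\sum r_I^3\le C\varepsilon^2(\pi+S)\le C\delta(\delta+S).
\end{aligned}$$
Since $\eta\le2\delta^{1/3}(\delta+S)^{2/3}$, these bounds prove the lemma. ∎

By Chebyshev's inequality and Lemma 2,
$$|T-ET|\le t\delta+(S_Q+F_Q)/216$$
except with probability $Ct^{-1/3}$, which is at most $1/4$ for large $n$. By Hoeffding's inequality, the median $\tilde T$ satisfies the same bound except with probability $e^{-J/4}$. There are $O(n\ln n)$ pairs $(Q,M)$. Thus there is an event $\Omega\subset\Omega_1$, of unconditional probability at least $1-Ce^{-c\ln^2n}$, on which all pairs satisfy
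$$-S_Q-F_Q-2t\delta\ \le\ \tilde T-t\delta-\frac12\int_Q\mu u^2\ \le\ \frac{F_Q}{216}. \tag{3.7}$$

Put
$$F=\int\mu u^4,\qquad D^*=\int(f\ell-f+q),\qquad D=\int\big(f\ln(f/q)-f+q\big)\ge D^*.$$
Sum the upper bound in (3.7) over any disjoint family and apply (3.1). This gives
$$\hat D\le D^*-F/216\le D\quad\text{on }\Omega. \tag{3.8}$$

*Proof of (i).* On $\Omega$,
$$H_n-\bar H_n=P_N\ln(f/q)+\int q-1-\hat D\ \ge\ (P_N-P)\ell+F/216.$$
By (3.1), $P\ell^2\le(P\ell^4)^{1/2}\le C\sqrt F$. Conditionally on the first $m$ observations, the probability that the right side is below $-y$ is therefore at most
$$\frac{C\sqrt F}{N(y+F/216)^2}\le\frac C{Ny^{3/2}}.$$
Take $y=n^{-5/9}$.

*Proof of (ii).* We may suppose that $H(f)$ is finite. With $Y=-\ln q$,
$$H_n-H(f)=(P_N-P)Y+D-\hat D. \tag{3.9}$$
By (3.8), it is enough to bound the probability that
$$(P_N-P)Y<-z\hat\sigma/\sqrt N-n^{-5/9}. \tag{3.10}$$
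Condition on the first $m$ observations, and let $\sigma_Y^2$ be the variance of $Y$ under $P$. If $\sigma_Y\le n^{-1/9}$, Chebyshev's inequality bounds the probability of (3.10) by $Cn^{-1/9}$.

Otherwise we use the Berry–Esseen bound for Student's statistic (Bentkus and Götze (1996)). It implies that $\sqrt N(P_N-P)Y<-z\hat\sigma$ has probability at most
$$1-\Phi(z)+\frac{C\,P|Y-PY|^3}{\sigma_Y^3\sqrt N}.$$
By (3.4) and (A0), the last term is at most $C(R+\ln^6n)n^{-1/6}\le CRn^{-1/9}$. This proves the theorem. ∎

## 4. Proof of Theorem 2

Constants may now depend also on $s,\tau,L,\alpha,R$, and $\asymp$ means equality up to such constants. Decreasing $s$ preserves the assumptions after a change of $L$. We may therefore assume $s\le d/4$ in part (i), and $d/4<s\le\lfloor d/4\rfloor+1$ in part (ii).

Put $y_j=\pi_j/p$. Call $Q_j$ *large* if $y_j\ge\ln n$, and let $G$ be the union of the large cubes. By (A2), there are at most $Lp^{\tau-1}$ large cubes, and
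$$P(G^c)\le L(p\ln n)^\tau,\qquad\sum_{\text{large}}\pi_jy_j^{-\gamma}\le Lp^{\min(\gamma,\tau)}\quad(\gamma>0). \tag{4.1}$$
For a dyadic cube $Q\subset Q_j$ and $x\in Q$, condition (A1) and Taylor's formula give
$$P(Q)\asymp f(x)|Q|\asymp\pi_j\frac{|Q|}{|Q_j|},\qquad|\Pi_Qf(x)-f(x)|\le Cf(x)\Big(\frac{P(Q)}{\pi_j}\Big)^{s/d}. \tag{4.2}$$
If also $P(Q)\ge1/n$, then (A3) and (4.2) imply $|Q|\ge n^{-C}$ and $\sup_Q|x|\le n^C$. For large $n$, such a cube belongs to $\mathcal D$ and has side greater than $2^{-J}$.

We work on $\Omega$ until the last step.

*Estimation of $q$ on $G$.* Let $x$ lie in a large cube $Q_j$. Let $Q^*$ be the largest dyadic subcube that contains $x$ and satisfies $P(Q^*)\le c_1p\,y_j^{2s/(2s+d)}$, where $c_1$ is a small constant. Then $P(Q^*)\asymp p\,y_j^{2s/(2s+d)}$. If $c_1$ is small enough, (4.2) gives
$$|Q|\,|\Pi_Qf(x)-f(x)|\le\tfrac12\sqrt{pP(Q)}\qquad\text{for }x\in Q\subset Q^*.$$
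By (3.3), all the corresponding intervals contain $f(x)$. The intersection rule thus reaches $Q^*$, and
$$|\hat f(x)-f(x)|\le2e_{Q^*}\le Cf(x)\,y_j^{-s/(2s+d)}. \tag{4.3}$$
In particular, $\hat f/f\to1$ uniformly on $G$.

Each large cube is split, so it is a union of leaves. We check that these leaves are active. Let $B\subset Q_j$ be one of them, with parent $B'\subset Q_j$. Since $P(B')\ge0.9p$, we have $P(B)\ge cp$, and the side of $B$ exceeds $2^{-J}$. Hence $\hat P(B)\le p$ and $P(B)\le1.1p$.

It follows that $|B'|/|Q_j|\le C/\ln n$, so $f$ is constant on $B'$ up to a factor $1+o(1)$. Thus $P(B)\ge0.8\cdot2^{-d}p$. Now (3.3) and (4.3) show that $B$ is active. Consequently $q=\hat f$ on $G$, and
$$|u|+|\ln(f/q)|\le Cy_j^{-s/(2s+d)}\quad\text{on each large }Q_j. \tag{4.4}$$

*Estimation of the integrals over $G^c$.* The parent of a leaf outside $G$, if it has one, either contains a large cube or lies in $G^c$ and has probability at least $0.9p$. By (4.1), there are at most $Cp^{\tau-1}\ln n$ such parents of each size. Each leaf has $\int_Bq\le\Lambda p$, and the integral of $q$ outside all leaves is at most $C2^{-J}$. Therefore
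$$\int_{G^c}q\le Cp^\tau\ln^3n.$$

Both $\ln(1+|X_1|)$ and $|\ln f(X_1)|$ have uniformly exponential tails. This follows from (A3) and the inequality $P\{f(X_1)<1/y\}\le P\{|X_1|>r\}+Cr^d/y$. Truncating these variables at $\ln^2n$ and using (3.4) and (4.1), we obtain
$$\int_{G^c}\big[q+f+f\ln^2(f/q)\big]\le Cp^\tau\ln^5n. \tag{4.5}$$

*Estimation of $D-\hat D$.* Fix a large cube $Q=Q_j$ and a value of $M$. Each of its cells has probability of order $p/M$. On a cell $I$,
$$a=\frac{\Pi_If-f}q+\Big(\frac fq-1-u\Big),\qquad\frac fq-1-u=\frac{u^2}{3-u}.$$
Thus (4.2) and (4.4) give
$$S_Q+F_Q\le C\pi_j\big[(My_j)^{-2s/d}+y_j^{-4s/(2s+d)}\big].$$
Since $b\asymp n/\ln^2n$, we also have
$$\varepsilon\le\frac{CM}{\sqrt{n\ln n}}\le CM\sqrt p,\qquad\hat P(Q)^{1/3}b^{-2/3}\le C\pi_jy_j^{-2/3}.$$
In the definition of $\hat D$, take the family of large cubes with any admissible values $M_j$. By (3.2), (3.7), (3.8) and (4.5),
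$$\begin{aligned}0\le D-\hat D\le{}&Cp^\tau\ln^5n+Ct\sum_{\text{large}}\frac{M_j\sqrt{\pi_j}}{\sqrt{n\ln n}}\\&+Ct\sum_{\text{large}}\pi_j\Big[(M_jy_j)^{-2s/d}+y_j^{-4s/(2s+d)}+\frac{M_j^2}{y_j}+y_j^{-2/3}\Big].\end{aligned} \tag{4.6}$$

For part (i), put $\gamma=3s/(2s+d)\le1/2$ and choose $M_j\asymp y_j^{1/2-\gamma}$. Since $(3/2-\gamma)\,2s/d=\gamma$, the $j$th term of each sum is at most $C\pi_jy_j^{-\gamma}$. By (4.1),
$$0\le D-\hat D\le Cp^{\beta(s,\tau)}\ln^5n\le Cn^{-\beta(s,\tau)}\ln^8n. \tag{4.7}$$

For part (ii), choose $M_j=1$. As $\tau>1/2$, we have $\sum\sqrt{\pi_j}\le L$, so the second term of (4.6) is $O(t/\sqrt{n\ln n})$. All the powers of $1/y_j$ in the last sum exceed $1/2$. By (4.1),
$$0\le D-\hat D=o(n^{-1/2}). \tag{4.8}$$

*Completion of the proof.* For every sample, $D$ and $\hat D$ lie in $[0,n^C]$, by (3.4) and $|v_i|\le Ck$. The complement of $\Omega$ has probability at most $Ce^{-c\ln^2n}$. Hence the orders in (4.7) and (4.8) hold for $D-\hat D$ in $L^2$. Similarly, (3.4), (4.4) and (4.5) imply
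$$E\int f\ln^2(f/q)\to0. \tag{4.9}$$
From (3.9),
$$H_n-\bar H_n=(P_N-P)\ln(f/q)+D-\hat D,$$
and the first term has mean square $o(1/n)$ by (4.9). Also $E(\bar H_n-H(f))^2=\sigma^2(f)/N$ and $N/n\to1$. This proves the assertions about $H_n$.

The difference between $\hat\sigma$ and the sample standard deviation of $\ln f(X_i)$, $i>m$, is at most $(P_N\ln^2(f/q))^{1/2}$. The fourth moment of $\ln f(X_1)$ is uniformly bounded. Therefore $E(\hat\sigma-\sigma(f))^2\to0$ uniformly. Since $z_n\to z_\alpha$, the assertions about $U_n$ follow from (1.4). ∎

## 5. Proof of Theorem 3

We use priors with matching moments, a method going back to Lepski, Nemirovski and Spokoiny (1999). Here only one of the two priors has to be supported on smooth densities.

Let $f_*$ be the standard Gaussian density conditioned to lie outside $[0,1)^d$. Let $\varphi$ be a function on the unit cube with $|\varphi|\le1$ and $\int\varphi=0$. Divide the unit cube into $k$ equal dyadic cubes $I_j$, and transfer $\varphi$ to a function $\varphi_j$ on $I_j$ by translation and dilation. For $0<\omega\le1$ and $\theta\in[-1/2,1/2]^k$, put
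$$f_\theta=(1-\omega)f_*+\omega\sum_{j=1}^k(1+\theta_j\varphi_j)1_{I_j}.$$
All these densities belong to $\mathcal P(R)$ if $R\ge R_0(d)$. Their entropies are
$$H(f_\theta)=H(f_0)-\frac\omega k\sum_j\Psi(\theta_j),\qquad\Psi(x)=\int(1+x\varphi)\ln(1+x\varphi). \tag{5.1}$$
For $i=0,1$, let $\mathbf P_i$ be the law of the sample when the $\theta_j$ are first drawn independently from a distribution $\nu_i$ on $[-1/2,1/2]$. We write TV for total variation distance.

**Lemma 3.** *Suppose that the moments of $\nu_0$ and $\nu_1$ agree at orders below $l$ and differ by at most $\Delta$ at all other orders. If $\lambda=n\omega/k\le1$, then*
$$\mathrm{TV}^2(\mathbf P_0,\mathbf P_1)\le e^4k\Delta^2\lambda^l.$$

*Proof.* Each $I_j$ has probability $\omega/k$, whatever $\theta$ is. Condition on which observations fall in which cube. The groups in different cubes are then independent, and the observations outside the unit cube have the same law under both priors.

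After rescaling, a group of $r$ observations has density
$$g_i(x_1,\dots,x_r)=\int\prod_{h=1}^r(1+x\varphi(x_h))\,\nu_i(dx)\ge2^{-r}.$$
The products $\prod_{h\in A}\varphi(x_h)$, $A\subset\{1,\dots,r\}$, are orthogonal and have norms at most one. Hence
$$\int(\sqrt{g_0}-\sqrt{g_1})^2\le2^r\int(g_0-g_1)^2\le4^r\Delta^2\,1\{r\ge l\}.$$
A given cube contains $r$ observations with probability at most $\lambda^r/r!$. The squared Hellinger distance is subadditive over products and dominates $\mathrm{TV}^2$. Summing over $r$ and over the cubes proves the lemma. ∎

We shall use the following reduction. Suppose that the first prior is supported on $\mathcal F(s,\tau,L)$ and that $\mathrm{TV}(\mathbf P_0,\mathbf P_1)\le1/5$. Suppose also that there are numbers $h_n$ and $\xi_n>0$ such that, with probabilities tending to one, $H(f_\theta)\le h_n$ under the first prior and $H(f_\theta)\ge h_n+\xi_n$ under the second.

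Validity gives $\mathbf P_1\{U\ge h_n+\xi_n\}\ge1-\alpha-o(1)$. Passing to $\mathbf P_0$, we obtain for large $n$
$$\sup_{f\in\mathcal F(s,\tau,L)}P_f\{U-H(f)\ge\xi_n\}\ge1-\alpha-\tfrac15-o(1)\ge\tfrac14. \tag{5.2}$$

*The exponent $3s/(2s+d)$.* It is enough to consider $s\le d/4$. Take $\omega=1/2$. Choose $\varphi$ infinitely differentiable, supported in the interior of the unit cube, and such that $\int\varphi^3>0$. With $A=\frac12\int\varphi^2$,
$$\Psi(x)=Ax^2-\frac{x^3}6\int\varphi^3+O(x^4).$$
We can thus fix $x_0\in(0,1/2]$ such that $A'=\Psi(x_0)/x_0^2<A$.

Let $k$ be the least power of $2^d$ with $k\ge n^{3d/(4s+2d)}$, so that $k\ge n$. Put $\zeta=c_2k^{-s/d}$, where $0<c_2\le1$. Let $\nu_0$ be uniform on $\{-\zeta,\zeta\}$, and define
$$\nu_1\{x_0\}=\frac{\zeta^2}{x_0^2+\zeta^2},\qquad\nu_1\{-\zeta^2/x_0\}=\frac{x_0^2}{x_0^2+\zeta^2}.$$
Under $\nu_0$, the function $\sum\theta_j\varphi_j$ has bounded Hölder norm of order $s$. Hence $f_\theta\in\mathcal F(s,\tau,L)$ for $L\ge L_0$, with the unit cube as one of the $Q_j$.

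Both priors have mean zero and second moment $\zeta^2$. Their higher moments differ by at most $\zeta^2$. Lemma 3 with $l=3$ gives
$$\mathrm{TV}^2(\mathbf P_0,\mathbf P_1)\le e^4c_2^4\,n^3k^{-2-4s/d}\le e^4c_2^4,$$
which is at most $1/25$ for small $c_2$.

Under $\nu_0$, the average of the $\Psi(\theta_j)$ is $(A+o(1))\zeta^2$. Under $\nu_1$, the number of coordinates equal to $x_0$ is binomial, with mean asymptotic to $k\zeta^2/x_0^2\to\infty$. The other coordinates have $\Psi(\theta_j)=O(\zeta^4)$. The average is therefore $(A'+o_P(1))\zeta^2$. By (5.1), inequality (5.2) holds with
$$\xi_n\asymp\zeta^2\asymp n^{-3s/(2s+d)}.$$
The same argument works with $\omega=1$. All the densities then live on the unit cube and lie between $1/2$ and $3/2$, as claimed after the Corollary.

*The exponent $1/2$.* Keep $\varphi$, $x_0$ and $\omega=1/2$, and take $k=1$. Let $\nu_0$ and $\nu_1$ be the point masses at $x_0$ and $x_0-c_3n^{-1/2}$. The squared Hellinger distance between the laws of the samples is at most $2c_3^2$. Since $\Psi'(x_0)>0$, a small $c_3$ gives (5.2) with $\xi_n\asymp n^{-1/2}$.

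*The exponent $\tau'$.* Let $\varphi=1$ on one half of the unit cube and $\varphi=-1$ on the other, the halves being separated by a coordinate hyperplane through the centre. Take $\omega=n^{-\tau'}$, and let $k$ be the least power of $2^d$ with $k\ge\omega^{1-1/\tau}$.

Each $f_\theta$ is constant on the dyadic children of the $I_j$. These children contribute at most $Ck^\tau\omega^{1-\tau}\le C$ to the sum in (A2). Thus all $f_\theta$ belong to $\mathcal F(s,\tau,L)$ for $L\ge L_0$.

We have $\lambda\asymp n^{1-\tau'/\tau}$, so $k\lambda^l\to0$ for a sufficiently large fixed $l$. Since $\Psi$ is not a polynomial, one of its finite differences of order $l$ on $[-1/2,1/2]$ is nonzero. Normalizing the positive and negative coefficients of this difference gives two priors whose moments agree below order $l$. Label them so that $\int\Psi\,d\nu_0>\int\Psi\,d\nu_1$. Lemma 3, the law of large numbers and (5.1) give (5.2) with $\xi_n\asymp n^{-\tau'}$.

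The largest of the three lower bounds is the one asserted. ∎

## 6. Conclusion

An upper confidence bound for entropy can be valid under a logarithmic moment condition alone and still be efficient on the classes (A1)–(A3) with $s>d/4$ and $\tau>1/2$, in every dimension. Below either threshold the rate $n^{-1/2}$ is unattainable, and the best exponent is $\beta(s,\tau)$.

Outside the efficient range we have determined the exponent but not the subpolynomial factors. In particular, exact $\sqrt n$-accuracy at $s=d/4$ or $\tau=1/2$ is not settled here. The logarithmic tuning was chosen to keep the proofs short and would need refinement for moderate sample sizes.
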